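# Cost Ladders with Minimax Guarantees for Structured Bandits with Cost Subsidy

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-armed bandits with cost subsidy (MAB-CS), a learner must play the cheapest arm whose unknown mean reward reaches a threshold. The threshold is a constant, a fraction of a reference arm's reward, or a fraction of the best reward. Existing guarantees treat arms as unrelated and become vacuous when there are many. We determine how much harder MAB-CS can be than ordinary bandit learning when rewards have an arbitrary known structure. Suppose an ordinary bandit algorithm needs $n$ rounds to reach average regret $\varepsilon$. Over $T$ rounds, our black-box Cost Ladder algorithm has quality regret of order $\varepsilon T$ and cost regret of order $n^2/T$, $n^2/T+\varepsilon^{-2}$ and $n$ in the three settings. Up to logarithms, no reduction can improve any of these trade-offs. We then solve three families of problems. For every reward class, the subsidized best reward problem is equivalent to finding a near-optimal arm. For linear rewards, we find the minimax regret in all three settings. For every constraint on the level sets of the reward, the fixed threshold regret has order $\sqrt T$, $T^{3/5}$ or $T$. The middle rate holds when reward is only known to increase with price.

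## 1 Introduction

Many services want the cheapest option that is good enough. A physician looks for the lowest effective dose. A language model provider looks for the least computation that keeps accuracy close to that of its best model. In both cases prices are known, while quality has to be learned by trying the options. Sinha et al. (2021) modeled this task as MAB-CS. Juneja et al. (2025) added two kinds of threshold and proved logarithmic instance-dependent guarantees for all three.

These works estimate each arm separately. The provider, however, may choose a model size, a context length and a reasoning budget, which gives more configurations than it can ever try. It must rely on structure, for example that accuracy grows with the budget or is linear in known features. Reward maximization under such structure is well studied. We ask how much of that theory carries over to cost subsidy, and at what price.

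### 1.1 Structured MAB-CS Setting

A *problem* consists of a finite arm set $\mathcal A$, known costs $c_x\in[0,1]$, and a known set $\mathcal M\subseteq[0,1]^{\mathcal A}$ of possible mean vectors. An *instance* is an unknown $\mu\in\mathcal M$. In round $t\le T$ the learner pulls an arm $k_t$ and observes $y_t=\mu_{k_t}+\eta_t$, where the $\eta_t$ are independent standard Gaussians. The horizon $T\ge3$ is known.

Arm $x$ is *feasible* if $\mu_x\ge\mu_{\rm CS}$. For a subsidy factor $\alpha\in[0,1)$, the three settings are:

- **Fixed threshold:** $\mu_{\rm CS}=\mu_0$ is known. Only instances with a feasible arm are considered.
- **Known reference arm:** $\mu_{\rm CS}=(1-\alpha)\mu_\ell$ for a known arm $\ell$.
- **Subsidized best reward:** $\mu_{\rm CS}=(1-\alpha)\mu^*$, where $\mu^*=\max_x\mu_x$.

Let $a^*$ be a cheapest feasible arm. The cost regret and the quality regret are
$$C=\mathbb E\sum_{t=1}^T(c_{k_t}-c_{a^*})^+,\qquad Q=\mathbb E\sum_{t=1}^T(\mu_{\rm CS}-\mu_{k_t})^+ .$$
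The *total regret* is $C+Q$, and the *minimax regret* of a problem is $\inf_\pi\sup_\mu(C+Q)$. The *ordinary regret* of a sequence of pulls in a set $A$ is $\sum_t(\max_A\mu-\mu_{k_t})$.

The symbol $\lesssim$ hides constants depending only on $\alpha$. A tilde, as in $\tilde O$, also hides powers of $\log T$. It never hides dependence on the number of arms.

### 1.2 Key Contributions

Our first contribution is an optimal reduction from MAB-CS to ordinary bandits, valid for every structure (Theorems 3.1 and 3.2). Let $n$ be the time an ordinary algorithm needs to reach average regret $\varepsilon$, with $\varepsilon^{-2}\le n\le T$. The first row below gives the cost regret that suffices, and in general is necessary, for quality regret $\varepsilon T$. The other rows give minimax regrets. Logarithms of $T$ and additive constants are omitted.

| | Fixed threshold | Known reference arm | Subsidized best reward |
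|---|---|---|---|
| Cost regret, any structure | $n^2/T$ | $n^2/T+\varepsilon^{-2}$ | $n$ |
| Reward increasing with price along $w$ chains | $w^{2/5}T^{3/5}$ | $w^{2/5}T^{3/5}+T^{2/3}$ | $w^{1/3}T^{2/3}$ |
| Linear, $K$ arms in $\mathbb R^d$, $\kappa=\min\{d,\log K\}$ | $\sqrt{d\kappa T}$ | $\sqrt{d\kappa T}+T^{2/3}$ | $(d\kappa)^{1/3}T^{2/3}$ |

Second, we determine the subsidized best reward regret of every reward class, up to logarithms of $K$ and $T$ (Theorem 3.3).

Third, we solve the linear case, including its dependence on $\log K$ (Theorem 3.4). The main step shows that, in the worst case, estimating the optimal *value* of a linear bandit takes as many samples as estimating every arm, even with adaptive sampling.

Finally, we classify all shape constraints in the fixed threshold setting into three rates (Theorem 3.5).

## 2 Related Work

**Bandits with Cost Subsidy:** For $K$ unrelated arms in the subsidized best reward setting, Sinha et al. (2021) proved that the minimax regret is $K^{1/3}T^{2/3}$ up to logarithms. Our Lemma B.2 uses their lower bound argument. Juneja et al. (2025) test arms in order of cost, after a best-arm stage when needed. Juneja et al. (2026) sharpen the instance-dependent bounds by pooling comparisons. We keep the cost ordering but test whole sets of arms. None of these works exploits relations between arms.

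**Monotone Search:** Noisy binary search (Karp and Kleinberg, 2007) and monotone thresholding bandits (Cheshire et al., 2020) locate a crossing point when all queries are equally costly. Scanning from the safe side on successively finer grids is an idea from posted-price auctions (Kleinberg and Leighton, 2003). Chen (2021) shows that forcing actions to increase over time can raise the regret exponent. Our lower bound places no restriction on the order of actions.

**Linear Bandits and Value Estimation:** Our linear upper bounds adapt optimal designs and the layered estimates of Auer (2002). The optimal value can be much easier to estimate than an optimal action is to find, both in contextual problems (Kong et al., 2020) and on the Euclidean ball (Maiti et al., 2026). Lower bounds for ordinary linear bandits therefore do not imply ours. We use the soft-covering idea from channel resolvability (Han and Verdú, 1993), made uniform over adaptive algorithms.

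**Combinatorial Dimensions:** Theorem 3.5 uses one-sided forms of the star number (Hanneke and Yang, 2015) and the eluder dimension (Russo and Van Roy, 2013). The Ramsey argument relating them is due to Li et al. (2022).

## 3 Algorithms and Analysis

Section 3.1 gives the reduction and its lower bound. Sections 3.2 to 3.4 find the regret of individual reward classes. All proofs are in the appendices.

### 3.1 An Optimal Reduction to Ordinary Bandits

Write $A(p)=\{x:c_x\le p\}$, and call the nonempty sets of this form *budget sets*. A problem is *$(n,\varepsilon)$-learnable* if every budget set has a policy, pulling only arms of that set, whose expected ordinary regret over $n$ rounds is at most $\varepsilon n/2$ for all $\mu\in\mathcal M$.

We begin with the lower bound. The *chain problem* has $w$ chains, each with arms at positions $0,\dots,M$. The arm at position $p$ costs $p/M$. The only assumption is that means are nondecreasing along each chain. We take $\mu_0=(1-\alpha)/2$ and let $\ell$ be the last arm of the first chain.

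In a budget set, the maximum reward is attained at one of $w$ known arms. By Fact A.1, the chain problem is therefore $(O(w/\varepsilon^2),\varepsilon)$-learnable for every $M$.

**Theorem 3.1 (Lower bound for all three settings).** *Consider the chain problem. Let $0<\varepsilon\le(1-\alpha)/4$, $n=w/\varepsilon^2\le T$ and $M\ge3T/n$. If a policy has $Q\le\varepsilon T/4$ on every instance, then on some instance*
$$C\gtrsim\begin{cases}n^2/T&\text{(fixed threshold)},\\ n^2/T+\varepsilon^{-2}&\text{(known reference arm)},\\ n&\text{(subsidized best reward)}.\end{cases}$$

The quantity $n^2/T$ suggests the algorithm. Binary search over prices makes few tests, but a test may overpay by a constant for $n$ rounds. The quality budget allows about $T/n$ tests. If we climb the price range in that many steps, only the last test overpays, and it overpays by only $n/T$ per round.

The algorithm accesses the structure through one primitive.

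**Definition 3.1 (Trial).** An *$(n,q,\varepsilon)$-trial* on a set $A$ makes $n$ pulls in $A$, chooses $\hat x\in A$, and then pulls $\hat x$ another $n$ times. For every $\mu\in\mathcal M$, the expected ordinary regret of these $2n$ pulls is at most $q$, and $\mu_{\hat x}\ge\max_A\mu-\varepsilon$ with probability at least $1/3$.

Set $r=\lceil11\log T\rceil$ and $J=\lceil\log_2(2T)\rceil$. Below, $v$ is a lower estimate of $\mu_{\rm CS}$. Execution halts after $T$ pulls.

> **Function 1: Probe$(A)$**
>
> 1. If $A$ is empty, fail.
> 2. Run up to $r$ trials on $A$. Abort a trial as soon as its running sum of $v-y_t$ exceeds $7q$.
> 3. Return $\hat x$ from the first trial that is not aborted and whose last $n$ rewards average at least $v-2\varepsilon$. If there is no such trial, fail.

> **Algorithm 1: Cost Ladder**, with an integer parameter $m\ge2$
>
> 1. *Set the threshold.*
>    - Fixed threshold: $v=\mu_0$.
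>    - Known reference arm: pull $\ell$ for $\lceil4\varepsilon^{-2}\log T\rceil$ rounds, let $\hat\mu$ be the average, and set $v=(1-\alpha)(\hat\mu-\varepsilon)$.
>    - Subsidized best reward: run $r$ complete trials on $\mathcal A$, let $\hat\mu$ be the largest average of the last $n$ rewards of a trial, and set $v=(1-\alpha)(\hat\mu-\varepsilon)$.
> 2. *Climb.* Set $p=-1$. For stages $s=1,\dots,J$, put $h=2m^{-s}$ and call Probe$(A(p+jh))$ for $j=1,\dots,m$. At the first success, store the returned arm as $\bar x$, set $p\leftarrow p+(j-1)h$, and end the stage. If all $m$ probes fail, go to Step 3.
> 3. *Commit.* Pull $\bar x$, or any arm if none was stored.

**Theorem 3.2 (Upper bound on cost and quality regret for Cost Ladder).** *Suppose every budget set has an $(n,q,\varepsilon)$-trial, where $\varepsilon\le1$, $n\ge12\varepsilon^{-2}\log T$ and $q\ge\varepsilon n$. Then on every instance*
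$$Q\lesssim\varepsilon T+mq\log^2T,\qquad C\lesssim1+\underbrace{\frac nm\log T}_{\text{climbing}}+\underbrace{C_0}_{\text{setting the threshold}},$$
*where $C_0$ is $0$, $\varepsilon^{-2}\log T$ and $n\log T$ in the three settings respectively.*

**Corollary 3.1 (Price of cost subsidy).** *If a problem is $(n,\varepsilon)$-learnable with $n\ge\varepsilon^{-2}\ge1$, Cost Ladder achieves $Q=\tilde O(\varepsilon(T+n))$ together with*
$$C=\tilde O(1+n^2/T),\qquad C=\tilde O(n^2/T+\varepsilon^{-2}),\qquad C=\tilde O(n)$$
*in the three settings respectively.*

These bounds match Theorem 3.1 along the whole trade-off, up to logarithms and an additive constant. Optimizing $\varepsilon$ gives the second row of the table, for $M\ge3T$ and $T/w$ above a constant.

More generally, suppose the budget sets admit ordinary regret $O(t^\beta)$ at horizon $t$, with $1/2\le\beta<1$. Then the total regret is $\tilde O(T^{(1+\beta)/(3-\beta)})$ with a fixed threshold and $\tilde O(T^{1/(2-\beta)})$ with the subsidized best reward.

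### 3.2 Subsidized Best Reward Setting for Every Reward Class

A *reward class* is a set $\mathcal F$ of functions from an arbitrary set $\mathcal X$ to $[0,1]$ that contains the constants. A *$K$-menu* of $\mathcal F$ is a problem with arms $S\cup\{\ell\}$ and arbitrary costs. Here $S\subseteq\mathcal X$ has at most $K$ elements, the means on $S$ are given by some $f\in\mathcal F$, and the extra arm $\ell$ has an unrestricted mean in $[0,1]$.

Let $N(\varepsilon)$ be the least number of pulls that suffices, on every such $S$ and for every $f\in\mathcal F$, to find an $\varepsilon$-optimal arm of $S$ with probability $2/3$. This quantity does not involve costs.

**Theorem 3.3 (Equivalence with finding a near-optimal arm).** *Let $\mathcal R_T$ be the supremum, over $K$-menus of $\mathcal F$, of the minimax regret in the subsidized best reward setting. Let*
$$\Psi_T=\inf_{0<\varepsilon\le1}\big\{N(\varepsilon)+\varepsilon^{-2}+\varepsilon T\big\}.$$
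*Then $\Psi_T/\log^2(KT)\lesssim\mathcal R_T\lesssim\Psi_T\log^3T$.*

Thus no structure lets a policy avoid paying, on its worst menu, for a search for a near-best arm.

For example, take $1$-Lipschitz functions on $[0,1]^D$, with $D$ fixed and $K=T$. Discretization and the bounds of Even-Dar et al. (2006) and Mannor and Tsitsiklis (2004) give $N(\varepsilon)=\Theta(\varepsilon^{-D-2})$ in the relevant range. Hence $\mathcal R_T=\tilde\Theta(T^{(D+2)/(D+3)})$.

### 3.3 Linear Rewards

In a *linear problem*, each arm has a known feature vector $\phi_x\in\mathbb R^d$. The set $\mathcal M$ consists of all vectors $\mu_x=\langle\theta,\phi_x\rangle$ with entries in $[0,1]$. Here $\log K$ can be as large as $d$, so Theorem 3.3 leaves a polynomial gap. The next theorem closes it.

**Theorem 3.4 (Minimax regret for linear rewards).** *Let $d$ exceed an absolute constant. Let $K\ge d^3$, $\kappa=\min\{d,\log K\}$ and $T\ge d\kappa$. Take the supremum of the minimax regret over linear problems with at most $K$ arms, including the choice of costs, $\mu_0$ and $\ell$. In the three settings respectively, it equals*
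$$\tilde\Theta\big(\sqrt{d\kappa T}\big),\qquad\tilde\Theta\big(\sqrt{d\kappa T}+T^{2/3}\big),\qquad\tilde\Theta\big((d\kappa)^{1/3}T^{2/3}\big).$$
*The first rate is attained with $C=O(1)$. If $\kappa\ge\log T$, the third is exact up to constants.*

For long horizons, the leading term does not depend on the dimension when the reference arm is known. It grows as $d^{2/3}$ on large arm sets when the benchmark is the best reward.

### 3.4 Fixed Threshold Setting for Every Shape Constraint

With a known threshold, linear rewards give $\sqrt T$ while increasing rewards give $T^{3/5}$. For constraints on level sets, we can say exactly when each rate occurs.

Let $\mathcal U$ be any family of subsets of $\mathcal X$ with $\mathcal X\in\mathcal U$. The *shape class* $\mathcal F_{\mathcal U}$ consists of all $f:\mathcal X\to[0,1]$ whose nonempty level sets $\{f\ge v\}$ belong to $\mathcal U$. Unrelated, monotone, unimodal and quasi-concave rewards are examples.

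Points $x_1,\dots,x_s$ and sets $U_1,\dots,U_s\in\mathcal U$ form a *star* if $x_j\in U_i\iff j=i$. They form a *staircase* if $x_j\in U_i\iff j\ge i$.

**Theorem 3.5 (Three rates for shape classes).** *Fix $\mu_0=1/2$. With constants depending on $\mathcal U$, the supremum of the minimax regret over menus of $\mathcal F_{\mathcal U}$ of all sizes is*

1. *$\tilde\Theta(\sqrt T)$ if stars and staircases both have bounded size;*
2. *$\tilde\Theta(T^{3/5})$ if stars have bounded size and staircases do not;*
3. *$\Theta(T)$ if stars have unbounded size.*

Increasing functions on any infinite partial order of finite width fall in the second case. Unimodal functions on an interval fall in the third.

**Scope of the results.** Our guarantees are minimax rather than instance-dependent, and we have not optimized logarithms of $T$. The bound $n^2/T$ is the best possible in terms of $(n,\varepsilon)$, but particular classes can be easier. We do not obtain a formula for the fixed threshold regret of an arbitrary class.

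## A Preliminaries

We use standard Gaussian and chi-squared tail bounds, together with four published facts.

**Fact A.1 (MOSS; Audibert and Bubeck, 2009; Lattimore and Szepesvári, 2020, Theorem 9.1).** On $w$ arms with means in $[0,1]$, some policy has expected ordinary regret at most $39\sqrt{wn}+w$ over $n$ rounds.

**Fact A.2 (Change of measure; Kaufmann et al., 2016, Lemma 1, with Pinsker's inequality).** Let $\tau$ be a bounded stopping time, let $E$ be an event determined by time $\tau$, and let $n_x(\tau)$ count the pulls of $x$. Then
$$\sum_x\mathbb E_\mu[n_x(\tau)]\,(\mu_x-\mu'_x)^2\ge4\big(\mathbb P_\mu(E)-\mathbb P_{\mu'}(E)\big)^2.$$

**Fact A.3 (Sparse designs; Lattimore et al., 2020).** For finitely many vectors $\phi_x$ spanning $\mathbb R^d$, there is a distribution $\pi$ on $O(d\log(d+1))$ of them such that $G=\sum_x\pi_x\phi_x\phi_x^\top$ satisfies $\max_x\phi_x^\top G^{-1}\phi_x\le2d$.

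**Fact A.4 (Uniform convergence; Vershynin, 2018, Theorem 8.3.23).** Over a family of sets of VC dimension $V$, the empirical measure of $k$ independent samples has expected uniform error $O(\sqrt{V/k})$. In particular, this applies to the sets $\{g>0\}$ with $g$ in a function space of dimension $V$.

The following lemma is used three times.

**Lemma A.1 (Two priors).** *Let $\ell$ cost $1$, let all other arms cost $0$, and let $\varepsilon\le1$. Suppose that:*

- *a prior $P$ is supported on instances with a feasible arm of cost $0$;*
- *a prior $P'$ gives mass at least $0.9$ to instances in which every arm of cost $0$ has mean at most $\mu_{\rm CS}-\varepsilon$;*
- *for every policy, the two laws of the history are within $0.1$ in total variation.*

*Then the minimax regret is at least $\varepsilon T/5$.*

*Proof.* Let $E$ be the event that $\ell$ is pulled at least $T/2$ times. If $P(E)\ge0.4$, the average cost regret under $P$ is at least $T/5$. Otherwise $P'(E^c)\ge0.5$. Then, with $P'$-probability at least $0.4$, the instance is of the stated kind and the quality shortfall is at least $\varepsilon T/2$. ∎

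## B Lower Bounds for the Chain Problem

Put $b=(1-\alpha)/2$, and call the arms of cost $1$ *top arms*. Unless stated otherwise, top arms have mean $1/2$ and other arms have mean at most $b$. Then $\mu_{\rm CS}=b$ in all three settings.

**Lemma B.1 (Cost of climbing).** *Under the hypotheses of Theorem 3.1, in each setting some instance has $C\ge n^2/(384T)$.*

*Proof.* Let $m=\lfloor2T/n\rfloor+1$, so that $m\le3T/n\le M$. Let $h=\lfloor M/m\rfloor\ge M/(2m)$. For $j\le m$, *block $j$* consists of positions $(j-1)h,\dots,jh-1$ in all chains. No block contains a top arm.

In instance $\nu_0$, every non-top arm has mean $b-\varepsilon$. Instance $\nu_{ij}$ raises to $b$ the non-top arms of chain $i$ at positions at least $(j-1)h$. All of these instances are monotone.

Suppose that $C\le n/(128m)$ on all of them. Let $n_0=\lceil n/16\rceil$. Since $n\ge16$, we have $n_0\le n/8$. Let $\tau_j$ be the time of the $n_0$-th pull at a position at least $jh$, and let $E_j=\{\tau_j\le T\}$.

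Under $\nu_0$, the expected number of non-top pulls is $Q/\varepsilon\le T/4$. With probability at least $1/2$ there are therefore at least $T/2\ge n_0$ top pulls. So $\mathbb P_0(E_j)\ge1/2$.

Under $\nu_{ij}$, the event $E_j$ forces an overpayment of at least $n_0h/M\ge n/(32m)$. So $\mathbb P_{ij}(E_j)\le1/4$.

Apply Fact A.2 at time $\min\{\tau_j,T\}$. Under $\nu_0$, the expected number of pulls by that time in chain $i$ at positions at least $(j-1)h$ is at least $1/(4\varepsilon^2)$. Summing over $i$ gives $n/4$. At most $n_0$ of these pulls lie beyond block $j$, so
$$\mathbb E_0[\text{number of pulls in block }j]\ge n/4-n_0\ge n/8.$$
The blocks are disjoint. Hence $Q\ge\varepsilon mn/8>\varepsilon T/4$ on $\nu_0$, a contradiction. Thus some instance has $C>n/(128m)\ge n^2/(384T)$. ∎

**Lemma B.2 (Cost of setting the threshold).** *Let $M\ge1$ and $\varepsilon\le(1-\alpha)/4$, and suppose $Q\le\varepsilon T/4$ on every instance. Then some instance has*
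$$C\ge\min\Big\{\frac T8,\ \frac{(1-\alpha)^2w'}{4\varepsilon^2}\Big\},$$
*where $w'=1$ in the known reference arm setting and $w'=w$ in the subsidized best reward setting.*

*Proof.* In instance $\nu'$, all non-top arms have mean $b$, so $c_{a^*}=0$. For $i\le w'$, instance $\nu'_i$ raises the top arm of chain $i$ by $\varepsilon/(1-\alpha)$. This raises the threshold by $\varepsilon$.

Let $E$ be the event of at least $T/2$ top pulls. As above, $E$ has probability at least $1/2$ under $\nu'_i$. If $C\le T/8$ on $\nu'$, then $E$ has probability at most $1/4$ under $\nu'$. By Fact A.2, each of these $w'$ top arms is then pulled at least $(1-\alpha)^2/(4\varepsilon^2)$ times in expectation under $\nu'$. Each such pull overpays by $1$. ∎

*Proof of Theorem 3.1.* Combine the two lemmas, using $\varepsilon^{-2}\le n\le T$. ∎

## C Analysis for Cost Ladder

Whenever Step 1 or a probe begins to run trials, imagine generating a batch of $r$ complete independent trials. The algorithm observes initial segments of some of them. There are at most $T$ batches. Let $Y$ denote the ordinary regret of a complete trial.

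Call a trial *calm* if every partial sum of its noise, and the sum of its last $n$ noise terms, is at most $\varepsilon n$ in absolute value. By the Gaussian maximal inequality, a trial fails to be calm with probability at most $4e^{-\varepsilon^2n/4}\le4T^{-3}$.

Call a trial on $A$ *accurate* if $\mu_{\hat x}\ge\max_A\mu-\varepsilon$ and $Y\le6q$. By Markov's inequality, this has probability at least $1/3-1/6$. A batch therefore has no accurate trial with probability at most $(5/6)^r\le T^{-2}$.

Let $G$ be the event that all generated trials are calm, that every batch contains an accurate trial, and that $|\hat\mu-\mu_\ell|\le\varepsilon$ in the known reference arm setting. Then $\mathbb P(G^c)\le T^{-1}+(4r+2)T^{-2}=O(1/T)$.

**Lemma C.1 (Behavior on $G$).** *On $G$:*

1. *$\mu_{\rm CS}-3\varepsilon\le v\le\mu_{\rm CS}$.*
2. *A probe on a set containing $a^*$ does not fail.*
3. *Any arm returned by a probe has mean at least $v-3\varepsilon$.*
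4. *The pulls made in one trial of a probe satisfy $\sum_t(v-\mu_{k_t})^+\le Y+9q$.*

*Proof.* (1) The first two settings are immediate. In the third, calmness gives $\hat\mu\le\mu^*+\varepsilon$, and an accurate trial gives $\hat\mu\ge\mu^*-2\varepsilon$.

(2) Here $\max_A\mu\ge v$. In an accurate calm trial, the running sum of $v-y_t$ never exceeds $Y+\varepsilon n\le7q$. Its last $n$ rewards average at least $v-2\varepsilon$. The probe succeeds at that trial or earlier.

(3) This follows from calmness and the acceptance rule.

(4) Suppose the trial makes $\tau$ pulls. It was not aborted after $\tau-1$ pulls, so
$$\tau\,(v-\max_A\mu)\le\sum_{t\le\tau}(v-\mu_{k_t})\le7q+\varepsilon n+1\le9q.$$
Now sum the inequality $(v-\mu_{k_t})^+\le(\max_A\mu-\mu_{k_t})+(v-\max_A\mu)^+$ over $t\le\tau$. ∎

*Proof of Theorem 3.2.* The event $G^c$ contributes $O(1)$ to each regret, so we bound the contributions on $G$.

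*Cost regret.* Step 1 contributes $O(C_0)$. By Lemma C.1(2), a probe of $A(p')$ can fail only if $p'<c_{a^*}$. Failed probes therefore have no cost regret, and the invariant $p<c_{a^*}$ holds throughout.

In stage $s$, only the last probe can overpay. It makes at most $2nr$ pulls and overpays by at most $2m^{-s}$ on each. Step 2 thus contributes at most
$$2nr\sum_{s\ge1}2m^{-s}\le8nr/m.$$

The last set in the first stage is $\mathcal A$, so an arm is stored before Step 3 begins. If all $J$ stages succeed, then $c_{\bar x}-c_{a^*}\le2m^{-J}\le1/T$. If all probes of some stage fail, then $c_{\bar x}\le p+mh<c_{a^*}$. Step 3 therefore contributes at most $1$.

*Quality regret.* Step 1 contributes at most $rq$ in expectation, because the reference arm is feasible and $\mu_{\rm CS}\le\mu^*$. In the later steps, replacing $\mu_{\rm CS}$ by $v$ changes the regret by at most $3\varepsilon T$.

Step 2 runs at most $Jmr$ trials, and in each the conditional expectation of $Y$ is at most $q$. By Lemma C.1(4), it contributes at most $10Jmrq$. By Lemma C.1(3), Step 3 contributes at most $3\varepsilon T$. ∎

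*Proof of Corollary 3.1.* Run the ordinary policy $\lceil12\log T\rceil$ times in succession, for $n'=n\lceil12\log T\rceil$ pulls. Let $\hat x$ be the arm of a uniformly chosen pull. Its expected gap is at most $\varepsilon/2$, so we obtain an $(n',\varepsilon n',\varepsilon)$-trial. Apply Theorem 3.2 with $m=\lceil T/n\rceil+1$. ∎

## D Analysis for the Subsidized Best Reward Setting

**Lemma D.1 (A policy yields a value test).** *Let the arms of $S$ cost $1$. Let $\ell$ cost $0$ and have an unrestricted mean. Suppose a policy has total regret at most $R>0$ on every instance, and that*
$$\varepsilon:=\frac{8R}{(1-\alpha)T}\le1.$$
*Then for every $v\in[0,1]$ there is a test using at most $4R$ pulls of $S$. With probability at least $3/4$, it answers "low" if $\max_S\mu\le v$ and "high" if $\max_S\mu\ge v+\varepsilon$.*

*Proof.* Run the policy, simulating $\ell$ with mean $(1-\alpha)v$. Answer "high" as soon as the policy requests more than $4R$ pulls of $S$. Answer "low" if this never happens.

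If $\max_S\mu\le v$, then $\ell$ is feasible. The expected number of pulls of $S$ is at most $R$, so "high" has probability at most $1/4$.

If $\max_S\mu\ge v+\varepsilon$, each pull of $\ell$ has shortfall at least $(1-\alpha)\varepsilon$. The answer "low" entails at least $T-4R\ge T/2$ such pulls, and hence total shortfall at least $4R$. It therefore has probability at most $1/4$. ∎

*Proof of Theorem 3.3.* *Upper bound.* Let $n=\max\{N(\varepsilon),\lceil12\varepsilon^{-2}\log T\rceil\}$. On a budget set $A$, search $A\setminus\{\ell\}$ for an $\varepsilon$-optimal arm, padding to $n$ pulls. If $\ell\in A$, choose between the output and $\ell$ by a fair coin. The case $A=\{\ell\}$ is trivial. This gives an $(n,2n,\varepsilon)$-trial. Theorem 3.2 with $m=2$ bounds the total regret by $O(\varepsilon T+n\log^2T)$. Now minimize over $\varepsilon$.

*Lower bound.* Take any $R>\mathcal R_T$ and define $\varepsilon$ as in Lemma D.1. If $\varepsilon>1$, then $\Psi_T\le1+T\lesssim R$, since $N(1)=0$.

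Otherwise, value tests exist for every set of at most $K$ arms. Such a test separates the constant functions $0$ and $\varepsilon$, so Fact A.2 gives $\varepsilon^{-2}\le4R$. In particular, $\log(1/\varepsilon)=O(\log T)$.

We use the tests to find a near-optimal arm of a given $S$. Assume for now that no test errs. Then "high" implies that the maximum exceeds $v$, and "low" implies that it is below $v+\varepsilon$. Binary search over multiples of $\varepsilon$ finds $u$ with $u\le\max_Sf<u+2\varepsilon$.

Next, maintain a set $S'$ with $\max_{S'}f\ge u$, starting from $S$. If $u<\varepsilon$, return any arm. Otherwise, split $S'$ into halves and test the first half at $v=u-\varepsilon$.

- On "high", keep the first half and lower $u$ by $\varepsilon$.
- On "low", the first half has maximum below $u$, so keep the second half.

After at most $\lceil\log_2K\rceil$ splits we have an $\varepsilon'$-optimal arm, where $\varepsilon'=\min\{1,(3+\lceil\log_2K\rceil)\varepsilon\}$.

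The procedure uses $L=O(\log(KT))$ tests. Replacing each by the majority of $O(\log(2L))$ repetitions makes all of them correct with probability at least $2/3$. Hence $N(\varepsilon')=O(RL\log(2L))$, and
$$\Psi_T\le N(\varepsilon')+\varepsilon^{-2}+\varepsilon'T\lesssim R\log^2(KT).\qquad∎$$

## E Analysis for Linear Rewards

### Lower bounds

Let $\gamma=N(0,I_D/D)$. We construct a set of arms for which no algorithm can tell whether the parameter is aligned with one of the arms or is a fresh Gaussian vector.

**Lemma E.1 (A hard set for value estimation).** *Let $D$ exceed an absolute constant, and let $D^3\le K'\le e^{D/100}$. There are $x_1,\dots,x_{K'}\in\mathbb R^D$ with the following properties.*

1. *$1/2\le\|x_j\|^2\le3/2$ for all $j$.*
2. *For $u\sim\gamma$, we have $\max_j|\langle u,x_j\rangle|\le1/4$ with probability at least $0.9$.*
3. *Let $\lambda>0$, and let any algorithm make at most $D\log K'/(300\lambda^2)$ adaptive observations of the form $\langle\theta,x_j\rangle+N(0,1)$. Let $P'$ be the law of its history when $\theta=\lambda u$ with $u\sim\gamma$. Let $P$ be the law when $\theta=\lambda x_I$ with $I$ uniform. Then $\mathrm{TV}(P,P')\le0.1$.*

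*Proof.* Draw the $x_j$ independently from $\gamma$, and let $\hat\gamma$ be their empirical measure. Property 1 fails with probability at most $2K'e^{-D/32}$.

Polynomials of degree at most two form a space of dimension at most $3D^2$. By Fact A.4 and Markov's inequality, with probability at least $2/3$,
$$\delta:=\sup_{\deg g\le2}\big|\hat\gamma(g>0)-\gamma(g>0)\big|=O\big(D/\sqrt{K'}\big)=O\big(K'^{-1/6}\big).\tag{1}$$
Fix a sample satisfying both (1) and property 1. This choice does not depend on the algorithm or on $\lambda$. Property 2 holds because its failure probability is at most $2K'e^{-D/48}$.

For property 3, let $n$ be the bound on the number of observations and let $H$ be the history. Let $\Lambda_H(u)$ be the likelihood of $H$ under $\theta=\lambda u$, divided by its likelihood under $P'$. Then
$$\int\Lambda_H\,d\gamma=1,\qquad\frac{dP}{dP'}(H)=\int\Lambda_H\,d\hat\gamma .$$

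The algorithm's action probabilities cancel in the ratio. Hence $\log\Lambda_H$ is a polynomial of degree at most two in $u$, for every history. For $B>0$ we have $\min\{\Lambda_H,B\}=\int_0^B\mathbf 1\{\Lambda_H>t\}\,dt$, so (1) gives
$$\int\Lambda_H\,d\hat\gamma\ge\int\min\{\Lambda_H,B\}\,d\gamma-B\delta\ge1-\int\Lambda_H\mathbf 1\{\Lambda_H>B\}\,d\gamma-B\delta .$$
Therefore
$$\mathrm{TV}(P,P')=\mathbb E_{P'}\Big(1-\frac{dP}{dP'}\Big)^+\le\mathbb P\big(\Lambda_H(u)>B\big)+B\delta,\tag{2}$$
where $\mathbb P$ is the joint law of $u\sim\gamma$ and the history it generates.

Under this joint law, $\mathbb E\log\Lambda_H(u)$ is the mutual information between $u$ and $H$. At every time, the posterior of $\theta$ is Gaussian with covariance at most $\lambda^2I_D/D$. Each observation thus adds at most $\frac12\log(1+\frac{3\lambda^2}{2D})\le\lambda^2/D$ to the information.

The negative part of $\log\Lambda_H(u)$ has expectation at most $\sup_{z>0}z\log(1/z)<1$. Take $B=K'^{1/12}$ and apply Markov's inequality to the positive part. Then (2) is at most
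$$\frac{12(n\lambda^2/D+1)}{\log K'}+O\big(K'^{-1/12}\big)\le0.04+\frac{12}{\log K'}+O\big(K'^{-1/12}\big),$$
which is below $0.1$ for large $D$. ∎

*Proof of Theorem 3.4, lower bounds.* Let $D=d-2$ and $K'=\min\{K-1,\lfloor e^{D/100}\rfloor\}$. Then Lemma E.1 applies and $D\log K'=\Theta(d\kappa)$.

Let $S$ have features $(x_j,1,0)$, and let $\ell$ have feature $(0,0,1)$. Use parameters $(\theta,b,\mu_\ell)$ with $b=(1-\alpha)/2$. Draw $\theta$ as in Lemma E.1, with $\lambda=4\varepsilon$ and $\varepsilon\le(1-\alpha)/12$.

- Under $P$, all means on $S$ lie in $[b-6\varepsilon,b+6\varepsilon]\subseteq[0,1]$, and $\max_S\mu\ge b+2\varepsilon$.
- Under $P'$, with probability at least $0.9$, all means on $S$ lie in $[b-\varepsilon,b+\varepsilon]$.

Pulls of $\ell$ carry no information about $\theta$. So the two history laws are within $0.1$ whenever $S$ is pulled at most $n_\varepsilon=D\log K'/(4800\varepsilon^2)$ times.

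*Subsidized best reward.* Let the arms of $S$ cost $1$ and let $\ell$ cost $0$. Suppose a policy has total regret at most $R$, and put $\varepsilon=8R/((1-\alpha)T)$. If $\varepsilon>(1-\alpha)/12$, then $R\gtrsim T\ge(d\kappa)^{1/3}T^{2/3}$.

Otherwise, use Lemma D.1 with $v=b+\varepsilon$. The test answers "high" with probability at least $0.75$ under $P$ and at most $0.35$ under $P'$. Hence $4R>n_\varepsilon$, which gives $R^3\gtrsim d\kappa T^2$.

*The other two settings.* Let the arms of $S$ cost $0$ and let $\ell$ cost $1$. Take the largest $\varepsilon\le(1-\alpha)/12$ with $n_\varepsilon\ge T$. Since $T\ge d\kappa$, we have $\varepsilon\gtrsim\sqrt{d\kappa/T}$. Put $\mu_0=b+2\varepsilon$ and $\mu_\ell=\mu_0/(1-\alpha)\le1$. Lemma A.1 gives minimax regret at least $\varepsilon T/5\gtrsim\sqrt{d\kappa T}$.

Finally, a two-armed problem is linear. Lemma B.2 with $w=M=1$ and $\varepsilon=(1-\alpha)T^{-1/3}/4$ gives the term $T^{2/3}$ for a known reference arm. ∎

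### Upper bounds

We may assume that the features span $\mathbb R^d$, by passing to their span.

**Lemma E.2 (Layered elimination in cost order).** *Given a number $v\le\mu_{a^*}$, there is a policy with $C=O(1)$ and*
$$\mathbb E\sum_t(v-\mu_{k_t})^+=O\Big(\sqrt{d(\kappa+\log T)\,T\log(1+dT)}\Big).$$
*This holds for all $d$ and $K$.*

*Proof.* Choose $d$ features with the largest absolute determinant as the basis, following Awerbuch and Kleinberg (2008). By Cramer's rule, every feature lies in $[-1,1]^d$. The coordinates of $\theta$ are means of arms, so $\|\theta\|^2\le d$.

Let $\beta\ge1$ be a sufficiently large constant multiple of $\sqrt{\kappa+\log T}$. Each layer $s=1,\dots,\lceil\log_2T\rceil$ keeps its own data and computes
$$V_s=I/d+\sum\phi_{k_t}\phi_{k_t}^\top,\qquad\hat\theta_s=V_s^{-1}\sum\phi_{k_t}y_t .$$

Process the arms in order of cost, starting each at layer $1$. At layer $s$, pull the current arm $x$ until $\|\phi_x\|_{V_s^{-1}}\le2^{-s}/\beta$, which may require no pulls. Discard $x$ if $\langle\hat\theta_s,\phi_x\rangle+2^{-s}<v$. Otherwise move it to the next layer. Commit to the first arm that passes every layer.

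*Accuracy of the estimates.* Extend the run by ignoring the horizon and moving to the next arm instead of committing. Give each layer its own noise sequence. By induction on $s$, the list of arms reaching layer $s$ depends only on the noise of lower layers. That list determines all pulls at layer $s$.

Conditionally on the lower layers, after any fixed number of pulls at layer $s$, the vector $Z=V_s^{-1/2}\sum\phi_{k_t}\eta_t$ is therefore centered Gaussian with covariance at most $I$. Since $\|\theta/d\|_{V_s^{-1}}\le1$,
$$|\langle\hat\theta_s-\theta,\phi_x\rangle|\le|\langle V_s^{-1/2}\phi_x,Z\rangle|+\|\phi_x\|_{V_s^{-1}} .$$
If $\kappa=\log K$, take a union bound over arms and layers. If $\kappa=d$, bound $\|Z\|$ for each layer and each number of pulls up to $T$. In both cases, with probability at least $1-1/T$, every estimate used at a layer $s$ of the actual run has error at most $2^{-s}$.

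*Regret.* On this event $a^*$ is never discarded, so the policy never overpays. A pull at layer $s$ has shortfall at most $4\cdot2^{-s}$, and the committed arm has shortfall at most $2/T$.

Each pull at layer $s$ multiplies $\det V_s$ by at least $1+4^{-s}/\beta^2$. Over the horizon, this determinant grows by a factor of at most $(1+dT)^d$. Layer $s$ therefore makes at most $W4^s$ pulls, where $W=2d\beta^2\log(1+dT)$. The total shortfall is at most
$$2+4\sum_s\min\{W2^s,\,T2^{-s}\}=O(\sqrt{WT}).$$
The failure event adds $O(1)$ to each regret. ∎

*Proof of Theorem 3.4, upper bounds.* With a fixed threshold, apply Lemma E.2 with $v=\mu_0$. With a known reference arm, first obtain $v$ from Step 1 of Algorithm 1, using $\varepsilon=T^{-1/3}$. This adds $\tilde O(T^{2/3})$ to the total regret.

For the subsidized best reward, take $\pi$ from Fact A.3 and pull each arm $\lceil n\pi_x\rceil$ times. This uses $n+O(d\kappa)$ pulls, since $K\ge d^3$. The design matrix $V$ satisfies $\|\phi_x\|_{V^{-1}}^2\le2d/n$ for all $x$. As in Lemma E.2, with probability at least $1-1/T$, all least-squares estimates $\hat\mu_x$ have error at most
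$$\varepsilon=O\big(\sqrt{d(\kappa+\log T)/n}\big).$$

Commit to the cheapest arm with $\hat\mu_x+\varepsilon\ge(1-\alpha)(\max_z\hat\mu_z-\varepsilon)$, or to any arm if none qualifies. On the event above, $a^*$ qualifies and every qualifying arm has shortfall at most $4\varepsilon$. The total regret is therefore $O(n+d\kappa+\varepsilon T)$. Taking $n=\lceil(d(\kappa+\log T))^{1/3}T^{2/3}\rceil$ makes this $O(n)$. ∎

## F Analysis for Shape Classes in the Fixed Threshold Setting

*Proof of Theorem 3.5.* In each lower bound, $\ell$ has mean $1/2$ and cost $1$. For $U\in\mathcal U$ and $\varepsilon\le1/2$, the class contains the function $\frac12-\varepsilon+\varepsilon\mathbf 1_U$.

*Case 3.* Take a star of size $10T$ and give its points cost $0$. Let $P'$ be concentrated on the zero function, and let $P$ choose $\frac12\mathbf 1_{U_I}$ with $I$ uniform. The two histories can be coupled to agree until $x_I$ is pulled. Under $P'$ this happens with probability at most $0.1$. Lemma A.1 gives regret at least $T/10$. The upper bound $2T$ is trivial.

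*Case 2, upper bound.* Suppose stars have size at most $s$. Given a nonempty finite $A\subseteq\mathcal X$, choose an inclusion-minimal $B\subseteq A$ that meets every $U\in\mathcal U$ meeting $A$. By minimality, each $x\in B$ has a set $U$ with $U\cap B=\{x\}$. So $B$ forms a star and $|B|\le s$.

For every $f$ in the class, $B$ meets $\{f\ge\max_Af\}$, and hence contains a maximizer of $f$ on $A$. Run MOSS on $B$, together with $\ell$ when it lies in the budget set. This shows that every menu is $(O(s/\varepsilon^2),\varepsilon)$-learnable. Corollary 3.1 with $\varepsilon=T^{-2/5}$ gives total regret $\tilde O(T^{3/5})$.

*Case 2, lower bound.* Place the points of a staircase of size $M=3T$ at positions $0,\dots,M-1$ of one chain, with $\ell$ as the top arm. Every instance used in Lemma B.1 with $w=1$ and $\alpha=0$ is an instance of this menu. Take $\varepsilon=T^{-2/5}$. For large $T$, the proof of that lemma shows that some instance has $Q>T^{3/5}/4$ or $C\ge T^{3/5}/384$.

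*Case 1, upper bound.* Call a sequence $(x_i,U_i)$ *triangular* if $x_i\in U_i$ and $x_j\notin U_i$ for all $j<i$. Color each pair $i<j$ according to whether $x_j\in U_i$. A monochromatic subsequence is either a star or a staircase. By Ramsey's theorem, triangular sequences have length at most some finite $L$.

Sort the set $S$ of a menu by cost, breaking ties in a fixed way. For each $U\in\mathcal U$ meeting $S$, mark the first element of $U\cap S$. The marked arms, in order and each with one set that marked it, form a triangular sequence. So there are at most $L$ of them.

If $S$ has a feasible arm, the first one is marked, because $\{f\ge1/2\}\in\mathcal U$. Restricting to the marked arms and $\ell$ therefore preserves $c_{a^*}$. Give these arms standard basis vectors as features and apply Lemma E.2. The total regret is $\tilde O(\sqrt T)$.

*Case 1, lower bound.* Take one arm of cost $0$, with mean $1/2$ under $P$ and $1/2-\varepsilon$ under $P'$, where $\varepsilon=1/(5\sqrt T)$. By Pinsker's inequality, the two history laws are within $0.1$ in total variation. Lemma A.1 gives regret at least $\sqrt T/25$. ∎
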